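\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\ce}{CE}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}

\title{Tight bounds for colorful edges in diversity-seeking swap games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the diversity-seeking swap games of Li, Narayanan, Opatrny and Xu, agents of $t$ types occupy the vertices of a graph. A \emph{difference-seeking} agent wants many neighbors of other types, and a \emph{variety-seeking} agent wants many other types among its neighbors. Li et al.\ asked for tight bounds on the price of anarchy of these two games with respect to the number of colorful edges. We consider $t\ge3$ types of equal size and connected graphs with degrees in $[\delta,\Delta]$, where $\delta\ge2$ and $\Delta\ge3$. For both games and all such $t,\delta,\Delta$, we determine the amount by which the worst-case price of anarchy exceeds $1$, up to absolute constant factors.

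On regular graphs, the worst-case price of anarchy of the difference-seeking game lies between $1+\frac1{t-1}$ and $1+\frac3{2(t-1)}$. It equals $t/(t-1)$ for degrees $3$ and $4$, which also closes the known gaps for cylinders and tori. For the variety-seeking game it is $(\frac98+o(1))\Delta/\sqrt t$ when $t$ and $\delta/\sqrt t$ tend to infinity. The previous bound in this range was $O(\Delta/t^{1/3})$.
\end{abstract}

\section{Introduction}

Schelling \cite{Schelling} explained how a city can become segregated although its residents have only a mild preference for neighbors like themselves. In game-theoretic versions of his model, agents of several types sit on the vertices of a graph and relocate when this raises their utility. The same framework allows the opposite question: if the agents prefer neighbors \emph{unlike} themselves, how diverse must the network be once nobody wants to move?

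Li, Narayanan, Opatrny and Xu \cite{LNOX} studied this question for swap games, in which two agents exchange locations when both gain. Their \emph{difference-seeking} utility $U_\#$ counts the neighbors of other types, and their \emph{variety-seeking} utility $U_\tau$ counts the other types present in the neighborhood. They found the price of anarchy (PoA) for several measures of diversity. The exception was the number of \emph{colorful edges}, the edges between agents of different types. For $t$ equitable types on a graph of minimum degree $\delta$ and maximum degree $\Delta$, Theorem~4.2 of \cite{LNOX} gives the following asymptotic upper bounds.
\begin{itemize}
\item Under $U_\#$, the PoA is at most $2\Delta/\delta$. The factor $2$ is reduced for $\Omega(\sqrt\delta)\le t\le O(\delta)$, and the bound tends to $\Delta/\delta$ for $t=\omega(\delta\log\delta)$.
\item Under $U_\tau$, the PoA is at most $\Delta t/(t-1)$. It is $O(\Delta/t^{1/3})$ for $t=O(\delta^3)$, and the bound tends to $\Delta/\delta$ for $t=\omega(\delta^3)$.
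\end{itemize}
Tight bounds for these two games were left as an open problem, which we address here.

\subsection{Our results}

We assume that there are $t\ge3$ types of equal size, that $2\le\delta\le\Delta$, and that $\Delta\ge3$. (Cycles are settled in \cite{LNOX}.) Let $\poa_\#$ and $\poa_\tau$ be the worst PoA for colorful edges over all connected graphs with degrees in $[\delta,\Delta]$. All implied constants are absolute.

(1) For the difference-seeking game, we show in Theorem~\ref{thm:sharp} that
\[
\poa_\#=1+\Theta\left(\frac{\Delta}{t\delta}+\min\left\{\sqrt{\frac{\Delta-\delta}{t\delta}},\ \frac{\Delta(\Delta-\delta)}{t\delta}\right\}\right).
\]
So $\poa_\#\to1$ if and only if $t=\omega(\Delta/\delta)$, whereas the earlier bounds never fall below $\Delta/\delta$. For regular graphs of any degree we get $1+\frac1{t-1}\le\poa_\#\le1+\frac3{2(t-1)}$.

(2) For the variety-seeking game, we show in Theorem~\ref{thm:tau} that
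\[
\poa_\tau=1+\Theta\left(\min\left\{\frac{\Delta^3}{t\delta},\ \frac{\Delta}{\sqrt t}+\frac{\Delta}{(t\delta)^{1/3}}\right\}\right).
\]
For regular graphs this is $1+\Theta(\min\{\Delta^2/t,\Delta/\sqrt t\})$, which tends to $1$ if and only if $t=\omega(\Delta^2)$.

(3) Theorem~\ref{thm:tau} also gives leading constants. As $t\to\infty$,
\[
\poa_\tau=(1+o(1))\cdot
\begin{cases}
\dfrac{9\Delta}{8\sqrt t}&\text{if }\delta=\omega(\sqrt t),\\[3mm]
\Delta\left(\dfrac{3}{16\,t\delta}\right)^{1/3}&\text{if }\delta=o(\sqrt t)\text{ and }\Delta=\omega((t\delta)^{1/3}).
\end{cases}
\]
For an infinite sequence of fixed values $t=3,6,10,16,22,30,\dots$, we find the exact limit of $\poa_\tau/\Delta$ as $\delta\to\infty$.

(4) Under $U_\#$, the PoA is at most $t/(t-1)$ on every $3$-regular or $4$-regular graph (Theorem~\ref{thm:low}). This matches the lower bounds of \cite{LNOX} for cylinders and tori. The bound does not extend to all degrees: for $t\ne4$ it fails on some $27$-regular graphs.

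\subsection{Related work}

Swap games with similarity-seeking agents were studied by Chauhan et al.\ \cite{CLM}, Agarwal et al.\ \cite{AEGV} and Bil\`o et al.\ \cite{BBLM1}, and swap games with single-peaked utilities by Bil\`o et al.\ \cite{BBLM2}. Narayanan et al.\ \cite{NSV} considered diversity-seeking agents who jump to empty vertices. A jump game under $U_\tau$ was later analyzed in \cite{NOTV}. Its PoA for colorful edges is $\Theta(\delta)$ on $\delta$-regular graphs with types of equal size, but jump equilibria and swap equilibria are different notions. Recent models with diversity preferences over shared resources \cite{Alimi} or houses \cite{Boehm} place the agents in groups rather than in overlapping neighborhoods.

The utility $U_\#$ is also the payoff in the anti-coordination game, where a vertex may change its color unilaterally. With $t$ colors, the PoA of that game is $t/(t-1)$; see Kun et al.\ \cite{KPR}. Our results show that requiring a willing swap partner changes the answer, even on regular graphs.

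The closest work is \cite{LNOX}, and we know of no later improvement of its bounds. From it we take the swap condition for $U_\tau$, the idea of counting one constraint for each pair of types, and the example with a single segregated type. Our sharper bounds come from weighting these constraints and from counting each colorful edge at both of its ends. Our lower bounds use two standard tools, edge switches and covering graphs (see \cite{GT} for the latter).

\subsection{Organization of paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:structure} proves inequalities that hold at every equilibrium. Section~\ref{sec:eff} constructs bad equilibria and derives the bounds for general graphs. Section~\ref{sec:low} treats degrees $3$ and $4$, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a simple connected graph on $n=kt$ vertices, with all degrees in $[\delta,\Delta]$. Throughout, $t\ge3$, $2\le\delta\le\Delta$, $\Delta\ge3$, and $D=\Delta-\delta$. There are $k$ agents of each type $1,\dots,t$, and an \emph{assignment} places one agent on each vertex. We give each vertex the type of its agent, and write $V_i$ for the set of vertices of type $i$. An edge is \emph{colorful} if its ends have different types, and \emph{monochromatic} otherwise. We write $a_+=\max\{a,0\}$, and $e_1,\dots,e_t$ for the unit vectors of $\Z^t$.

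\subsection{Utility functions}

The \emph{type-vector} of a vertex $v$ is $x(v)=(x_1(v),\dots,x_t(v))$, where $x_j(v)$ is the number of neighbors of $v$ in $V_j$. We say that $v$ \emph{sees} $j$ if $x_j(v)>0$. For $v\in V_i$ of degree $d(v)$, let
\[
m(v)=x_i(v),\qquad c(v)=d(v)-m(v).
\]
The agent at $v$ has utility $U_\#(v)=c(v)$ in the difference-seeking game. In the variety-seeking game its utility $U_\tau(v)$ is the number of types $j\ne i$ that $v$ sees. Two agents \emph{can swap} if exchanging their locations strictly increases both utilities; such agents necessarily have different types. An \emph{equilibrium} is an assignment in which no two agents can swap.

We call $v$ \emph{active} if $m(v)>0$. A vertex has \emph{level} $s$ if it is active and $U_\tau(v)=s$. Levels range from $0$ to $\Delta-1$, and inactive vertices have no level.

\subsection{Price of anarchy}

Let $\ce(L)$ be the number of colorful edges of an assignment $L$. Then $\poa(\ce,U,G)$ is the maximum of $\ce$ over all assignments, divided by its minimum over the equilibria under $U$. We write $\poa_\#$ and $\poa_\tau$ for the supremum of this ratio over all $k$ and $G$ as above, under $U_\#$ and $U_\tau$ respectively. Both depend only on $t,\delta,\Delta$. All our lower bounds are approached by arbitrarily large graphs, so they also hold in the limit $k\to\infty$ used in \cite{LNOX}.

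Given an assignment, let $\bar m_i$ and $\bar c_i$ be the averages of $m$ and $c$ over $V_i$. For $i\ne j$, let $w_{ij}=w_{ji}$ be the number of edges between $V_i$ and $V_j$, divided by $k$. Thus $\bar c_i=\sum_{j\ne i}w_{ij}$. Put $M=\sum_i\bar m_i$ and $C=\sum_i\bar c_i$. Then
\begin{equation}\label{eq:ratio}
\frac{|E|}{\ce(L)}=1+\frac MC\le\frac{t\Delta}{C}.
\end{equation}
Since the optimum is at most $|E|$, an upper bound on $M/C$ at equilibrium bounds the PoA.

A \emph{transversal} is a set containing one vertex of each type. We write $M'$ and $C'$ for the sums of $m$ and $c$ over a transversal. As $V$ splits into $k$ transversals, if $M'\le\rho C'$ for every transversal, then $M\le\rho C$.

\section{Structure of equilibria}\label{sec:structure}

We begin with $U_\#$.

\begin{lemma}\label{lem:swapsharp}
Let $u\in V_i$ and $v\in V_j$ with $i\ne j$. Let $\epsilon=1$ if $u$ and $v$ are adjacent, and $\epsilon=0$ otherwise. Their agents cannot swap under $U_\#$ if and only if
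\[
x_j(u)\ge d(u)-c(v)+\epsilon\quad\text{or}\quad x_i(v)\ge d(v)-c(u)+\epsilon.
\]
When $d(u)=d(v)$, this reads
\begin{equation}\label{eq:reg}
x_j(u)\ge m(v)+\epsilon\quad\text{or}\quad x_i(v)\ge m(u)+\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
The exchange changes the utility of the agent from $v$ from $c(v)$ to $d(u)-x_j(u)+\epsilon$. The other agent is symmetric.
\end{proof}

\begin{lemma}\label{lem:intervals}
Let $z=\frac{(t+1)D}{(t-1)t\delta}$. Every equilibrium under $U_\#$ satisfies
\[
\frac MC\le\frac2{t-1}+\min\{z+\sqrt{2z},\ 2\Delta z\}.
\]
\end{lemma}

\begin{proof}
Fix a transversal $u_1,\dots,u_t$ with $u_i\in V_i$, and write $d_i=d(u_i)$, $c_i=c(u_i)$ and $x_{ij}=x_j(u_i)$. By Lemma~\ref{lem:swapsharp}, for all $i\ne j$,
\begin{equation}\label{eq:pair}
x_{ij}\ge(d_i-c_j)_+\quad\text{or}\quad x_{ji}\ge(d_j-c_i)_+.
\end{equation}
Represent $u_i$ by the interval $I_i=\{c_i+1,\dots,d_i\}$, which has $m(u_i)$ elements. Let $N_s$ be the number of these intervals that contain $s$. Then $M'=M_1+M_2$, where $M_1=\sum_{s\le\delta}N_s$ and $M_2=\sum_{s=\delta+1}^{\Delta}N_s$.

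Put $a_i=(\delta-c_i)_+$, so that $M_1=\sum_ia_i$. By \eqref{eq:pair}, $x_{ij}\ge a_j$ or $x_{ji}\ge a_i$, and so $a_ix_{ij}+a_jx_{ji}\ge a_ia_j$. Summing over pairs gives $\sum_ia_ic_i\ge\sum_{i<j}a_ia_j$. Since $a_ic_i=a_i(\delta-a_i)$,
\[
\delta M_1\ge\frac12\Big(M_1^2+\sum_ia_i^2\Big)\ge\frac{t+1}{2t}M_1^2.
\]
Hence $M_1\le 2t\delta/(t+1)$ and $C'\ge t\delta-M_1\ge t\delta(t-1)/(t+1)$. It follows that $M_1/C'\le2/(t-1)$ and $D/C'\le z$.

Condition \eqref{eq:pair} also gives $x_{ij}+x_{ji}\ge|I_i\cap I_j|$. Summing over pairs, $C'\ge\sum_s\binom{N_s}2\ge\frac12\sum_s(N_s-1)_+^2$. By the Cauchy--Schwarz inequality, $M_2\le D+\sqrt{2DC'}$, so $M_2/C'\le z+\sqrt{2z}$.

Finally, the $N_s$ indices with $s\in I_i$ have $c_i\le\Delta-1$, and any two of them have $x_{ij}+x_{ji}\ge1$. So $\binom{N_s}2\le N_s(\Delta-1)$, whence $N_s\le2\Delta$ and $M_2/C'\le2\Delta z$.
\end{proof}

On regular graphs we can do better by using the symmetry $w_{ij}=w_{ji}$.

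\begin{lemma}\label{lem:regular}
Every equilibrium under $U_\#$ on a $d$-regular graph satisfies $M\le 3td/(2t+1)$.
\end{lemma}

\begin{proof}
Choose $u_i\in V_i$ maximizing $m$, and put $A_i=m(u_i)$ and $x_{ij}=x_j(u_i)$. We claim that for $i\ne j$,
\begin{equation}\label{eq:weighted}
A_i^2\bar m_j+A_j^2\bar m_i\le A_i^2\Big(x_{ij}+\frac{w_{ij}}2\Big)+A_j^2\Big(x_{ji}+\frac{w_{ij}}2\Big).
\end{equation}
By \eqref{eq:reg} and symmetry, we may assume $x_{ji}\ge A_i$, so that $\bar m_i\le x_{ji}$. Let $p$ be the fraction of vertices $v\in V_j$ with $m(v)>x_{ij}$. By \eqref{eq:reg}, each of them has $x_i(v)\ge A_i$, so $A_ip\le w_{ij}$. Also $\bar m_j\le x_{ij}+A_jp$. Therefore $A_i^2\bar m_j\le A_i^2x_{ij}+A_iA_jw_{ij}$, and \eqref{eq:weighted} follows from $A_iA_j\le(A_i^2+A_j^2)/2$.

Sum \eqref{eq:weighted} over all pairs, using $\sum_{j\ne i}x_{ij}=d-A_i$ and $\sum_{j\ne i}w_{ij}=d-\bar m_i$:
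\[
\sum_iA_i^2(M-\bar m_i)\le\sum_iA_i^2\Big(d-A_i+\frac{d-\bar m_i}2\Big).
\]
Since $\bar m_i\le A_i$, this and Chebyshev's sum inequality give
\[
(3d-2M)\sum_iA_i^2\ge\sum_iA_i^3\ge\frac1t\sum_iA_i\sum_iA_i^2\ge\frac Mt\sum_iA_i^2.
\]
If all $A_i$ vanish then $M=0$. Otherwise $3d-2M\ge M/t$, as required.
\end{proof}

We now turn to $U_\tau$. The next lemma restates Lemmas 3.3 and 3.5 of \cite{LNOX}; we include a proof for completeness.

\begin{lemma}\label{lem:swaptau}
(1) Two agents can swap under $U_\tau$ if and only if their vertices are active, have the same level, and neither vertex sees the type of the other.

(2) In an equilibrium under $U_\tau$, at most $2s+1$ types have a vertex of level $s$. Hence at most $(s+1)^2$ types have a vertex of level at most $s$.
\end{lemma}

\begin{proof}
(1) Let $u\in V_i$ and $v\in V_j$ with $i\ne j$. If $u$ and $v$ are adjacent, the exchange only interchanges the two utilities. Otherwise the agent from $u$ obtains $U_\tau(v)+\mathbf 1[v\text{ sees }j]-\mathbf 1[v\text{ sees }i]$, and symmetrically for the other agent. The two gains add up to at most $2$, and both are positive exactly under the stated conditions.

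(2) Take $q$ vertices of level $s$ with distinct types. In each pair, one sees the type of the other. So $\binom q2\le qs$.
\end{proof}

A vertex of level $s$ may have only $s$ colorful edges. When many types share a level, however, each type must also receive the edges through which the others see it. We record this effect as follows. For each $s\ge0$, the $2s+1$ \emph{costs of level $s$} are
\[
\underbrace{s,\ \dots,\ s}_{s+1},\quad 2(s+1),\ 2(s+2),\ \dots,\ 4s.
\]
For $s+1\le q\le2s+1$, the first $q$ of them add up to $q(q-1)$. List the costs of all levels together, with multiplicity, as $\lambda_1\le\lambda_2\le\cdots$. The list begins $0,1,1,2,2,2,3,\dots$. Let $\Gamma(0)=0$ and $\Gamma(q)=\lambda_1+\dots+\lambda_q$, and interpolate $\Gamma$ linearly between integers.

An odd value $\lambda$ occurs $\lambda+1$ times in the list. An even value occurs once more for each $s$ with $\lambda/4\le s\le\lambda/2-1$, so $5\lambda/4+O(1)$ times in all. Thus $9\lambda^2/16+O(\lambda+1)$ costs are at most $\lambda$, and
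\begin{equation}\label{eq:gamma}
\lambda_q=\tfrac43\sqrt q+O(1),\qquad \Gamma(q)=\tfrac89q^{3/2}+O(q).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $p_1,\dots,p_q\in[0,1]$ have sum $P$. For every integer $b\ge0$,
\[
\sum_{i<j}\big(\min\{p_i,p_j\}+(p_i+p_j-1)_+\big)\ge2bP-b(b+1).
\]
\end{lemma}

\begin{proof}
The two terms are the classical Fr\'echet bounds, and we use the couplings that attain them. Let $\xi$ be uniform in $[0,1]$, let $X_i=\mathbf 1[\xi\le p_i]+\mathbf 1[1-\xi\le p_i]$, and let $X=\sum_iX_i$. Then $\E X=2P$, and the left side equals $\frac12\sum_{i<j}\E X_iX_j=\frac14\E(X^2-\sum_iX_i^2)$. Let $Y$ be the number of indices with $X_i=1$. Then $\sum_iX_i^2=2X-Y$, so
\[
X^2-\sum_iX_i^2-4bX+4b(b+1)=(X-2b-1)^2+Y-1.
\]
This is nonnegative, because $Y\ge1$ whenever $X$ is odd. Take expectations.
\end{proof}

The next lemma supplies the leading constants for $U_\tau$. A type may be spread over several levels, so the two ends of an edge may serve different levels. The proof shares out the edges among the levels without double counting.

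\begin{lemma}\label{lem:levels}
Consider an equilibrium under $U_\tau$ and an integer $h\ge0$. Suppose that $kP$ vertices have level at most $h$, and let $Q$ be the set of their types. Then $\sum_{i\in Q}\bar c_i\ge\Gamma(P)$.
\end{lemma}

\begin{proof}
Below, $s$ ranges over $0,\dots,h$. For $i\in Q$, let $p_i^s$ be the fraction of $V_i$ that has level $s$, and let $P_s=\sum_ip_i^s$. For $j\ne i$, let $y_{ij}^s\le p_i^s$ be the fraction of $V_i$ that has level $s$ and sees $j$. Put $y_{ij}=\sum_sy_{ij}^s$, so that $w_{ij}\ge y_{ij}$. For distinct $i,j\in Q$, define
\[
r_{ij}^s=(y_{ij}^s-y_{ji}^s+p_j^s-1)_+.
\]
Since $y_{ij}\ge y_{ij}^s$ and $y_{ji}\le y_{ji}^s+1-p_j^s$, we have $r_{ij}^s\le|y_{ij}-y_{ji}|$.

If $r_{ij}^s>0$, then $p_i^s+p_j^s>1$ and $y_{ij}^s>y_{ji}^s$. For a given pair $\{i,j\}$, the first inequality holds for at most one $s$, and the second for at most one order of $i$ and $j$. So at most one of the numbers $r_{ij}^s,r_{ji}^s$ $(0\le s\le h)$ is positive. Therefore
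\[
2w_{ij}\ge2\max\{y_{ij},y_{ji}\}=y_{ij}+y_{ji}+|y_{ij}-y_{ji}|\ge\sum_s\big(y_{ij}^s+y_{ji}^s+r_{ij}^s+r_{ji}^s\big).
\]
We use this for the pairs inside $Q$, and $w_{ij}\ge y_{ij}$ for $j\notin Q$. This gives
\[
\sum_{i\in Q}\bar c_i\ge\sum_sK_s,\qquad\text{where}\quad K_s=\sum_{i\in Q}\sum_{j\ne i}y_{ij}^s+\sum_{i\in Q}\ \sum_{j\in Q\setminus\{i\}}r_{ij}^s.
\]

We bound $K_s$ in two ways. First, a vertex of level $s$ sees exactly $s$ other types, so $K_s\ge sP_s$. Second, by Lemma~\ref{lem:swaptau}(1), each pair in $Q$ can be ordered so that $y_{ij}^s=p_i^s$. As $y+(a-y)_+\ge a_+$ for $y\ge0$, the pair contributes at least
\[
y_{ij}^s+y_{ji}^s+r_{ij}^s\ge p_i^s+(p_i^s+p_j^s-1)_+
\]
to $K_s$. By Lemma~\ref{lem:kernel}, $K_s\ge2bP_s-b(b+1)$ for every integer $b\ge0$.

By Lemma~\ref{lem:swaptau}(2), $P_s\le2s+1$. The sum of the first $P_s$ costs of level $s$, with the last one taken fractionally, equals $sP_s$ if $P_s\le s+1$. Otherwise it equals $2bP_s-b(b+1)$ with $b=\lfloor P_s\rfloor$. In both cases it is at most $K_s$. So $\sum_sK_s$ is at least the value of a fractional selection of $\sum_sP_s=P$ costs, and the cheapest such selection has value $\Gamma(P)$.
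\end{proof}

\section{Efficiency at equilibrium}\label{sec:eff}

We first give a construction that produces all our lower bounds. A \emph{plan} assigns to each type $i$ a probability distribution on type-vectors, with rational probabilities. The entries of each vector are nonnegative integers with sum in $[\delta,\Delta]$. Writing $\E_i$ for the expectation for type $i$, we require:
\begin{itemize}
\item[(a)] $\E_i\,x_j=\E_j\,x_i$ for all $i\ne j$;
\item[(b)] if type $i$ uses a multiple of $e_i$, then it also uses a vector with $x_i>0$ that is not a multiple of $e_i$.
\end{itemize}
A plan is \emph{stable} under $U$ if two agents whose types and type-vectors occur in it can never swap, whether or not they are adjacent. For a plan we put $M=\sum_i\E_i\,x_i$ and $C=\sum_i\sum_{j\ne i}\E_i\,x_j$.

\begin{lemma}\label{lem:plan}
Let a plan be stable under $U\in\{U_\#,U_\tau\}$. Then there is a sequence of simple connected graphs $G$ of growing order, with degrees in $[\delta,\Delta]$ and types of equal size, such that $\poa(\ce,U,G)\ge1+M/C-o(1)$.
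\end{lemma}

\begin{proof}
We first work with multigraphs whose vertices have types. A loop counts twice in a type-vector, and loops and pairs of parallel edges count as cycles. Two operations preserve all type-vectors.
\begin{itemize}
\item A \emph{switch} replaces edges $uv,u'v'$ by $uv',u'v$, where $u,u'$ have the same type and $v,v'$ have the same type. If the two edges lie in different components and one of them is on a cycle, the switch merges these components.
\item The \emph{$N$-chain} of a connected multigraph of minimum degree at least $2$ is built from $N$ copies of it, indexed by $\Z_N$. We choose an edge $uv$ on a cycle and replace each copy $u_\ell v_\ell$ by $u_\ell v_{\ell+1}$. The result is connected.
\end{itemize}

\emph{Step 1: realizing the type-vectors.} Choose $K$ such that $K$ times each probability is an even integer. Take $K$ vertices of each type, and prescribe their type-vectors in the proportions of the plan. By (a), the half-edges can be paired to realize these vectors. Suppose that a component has no colorful edge, so that all its vertices have the same type $i$. By (b), some vertex of type $i$ has both a monochromatic and a colorful edge. Switch its monochromatic edge with a cycle edge of the component. After repeating this, each of the remaining $r$ components has a colorful edge. Replace every component by its $N$-chain.

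\emph{Step 2: connectivity.} Let $(\pi_\ell)$ be the cyclic sequence of types obtained by traversing an Euler tour of the complete digraph on the types $r$ times. Build a connector from two cycles $(a_\ell)$ and $(b_\ell)$, with $\Delta-2$ parallel edges $a_\ell b_\ell$ for each $\ell$. Give $a_\ell$ type $\pi_\ell$ and $b_\ell$ type $\pi_{\ell+1}$. The connector is $\Delta$-regular, all its edges are colorful, and it uses all types equally often. For each of the $r$ components, switch one colorful edge with its own edge $a_\ell a_{\ell+1}$ joining the same two types. The connector stays connected without these edges, and both ends of each removed component edge become attached to it. So the resulting multigraph $H$ is connected. The connector does not depend on $N$, so the ratio of monochromatic to colorful edges in $H$ tends to $M/C$ as $N\to\infty$.

\emph{Step 3: a simple bipartite graph.} Orient the edges of $H$ and number them $1,\dots,f$. On the vertex set $V(H)\times\Z_{4f}$, join $(u,y)$ to $(v,y+2\ell-1)$ for all $y$ whenever edge $\ell$ goes from $u$ to $v$. The residues $\pm(2\ell-1)$ are odd and distinct, so this graph is simple and bipartite. Each $(u,y)$ inherits the type and type-vector of $u$. Let $B$ be one of its components. Every edge of $H$ gives a bijection between the copies of its two ends in $B$. Since $H$ is connected, $B$ contains equally many copies of each vertex of $H$.

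\emph{Step 4: the optimum.} Let $G$ be the $t$-chain of $B$. It is simple and connected, its types have equal size, and its ratio of monochromatic to colorful edges is that of $H$. Copies of connector vertices are inactive and have $c=\Delta$, so their agents cannot swap under either utility. As the plan is stable, the assignment is an equilibrium.

Let $X$ and $Y$ be the sides of $B$, where the chained edge $uv$ has $u\in X$. Consider a second assignment, which in copy $\ell$ gives type $\ell$ to $X$ and type $\ell+1$ to $Y$, modulo $t$. It uses all types equally often. The edge $u_\ell v_{\ell+1}$ joins types $\ell$ and $\ell+2$, which differ because $t\ge3$. So every edge is colorful, and the optimum is $|E(G)|$.
\end{proof}

Several plans use the following part. A \emph{filler of degree $d$} is a cyclically ordered set of at least two types, in which each type uses $d\,e_j$, where $j$ is its predecessor or its successor with probability $1/2$ each. A filler satisfies (a), and its vertices are inactive.

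\begin{theorem}\label{thm:sharp}
Let $t\ge3$ types have equal size, let $2\le\delta\le\Delta$ and $\Delta\ge3$, and put $D=\Delta-\delta$ and $z=\frac{(t+1)D}{(t-1)t\delta}$. Then:

(1) $\displaystyle 1+\max\Big\{\frac1{t-1},\frac D{t\delta}\Big\}\le\poa_\#\le\frac{t+1}{t-1}+\min\{z+\sqrt{2z},\ 2\Delta z\}$;

(2) $\displaystyle \poa_\#=1+\Theta\bigg(\frac\Delta{t\delta}+\min\bigg\{\sqrt{\frac D{t\delta}},\frac{\Delta D}{t\delta}\bigg\}\bigg)$;

(3) if $\delta=\Delta$, then $\displaystyle\poa_\#\le1+\frac3{2(t-1)}$;

(4) if $t\ne4$ and $\delta=\Delta=5r+2$ for an integer $r\ge1$, then $\poa_\#\ge t/(t-\mu_r)$, where $\mu_r=3r(9r+4)/(5r+2)^2$. Here $\mu_r>1$ for $r\ge5$, and $\mu_r\to27/25$.
\end{theorem}

\begin{proof}
(1) The upper bound follows from Lemma~\ref{lem:intervals} and \eqref{eq:ratio}. For the lower bound we give two plans.

The first segregates one type, as in \cite{LNOX}. Let $\eta>0$ be small and rational. Type $1$ uses $(\Delta-1)e_1+e_j$ with probability $\eta$ for each $j\ge2$, and $\Delta e_1$ otherwise. Each type $j\ge2$ uses $\Delta e_1$ with probability $\eta/\Delta$, and otherwise follows a filler of degree $\Delta$ on $\{2,\dots,t\}$. All agents outside type $1$ have utility $\Delta$, so the plan is stable. As $\eta\to0$, we have $M/C\to1/(t-1)$.

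In the second plan, type $1$ uses $De_1+\delta e_j$ with $j$ uniform in $\{2,\dots,t\}$. Each type $j\ge2$ uses $\delta e_1$ with probability $1/(t-1)$, and otherwise follows a filler of degree $\delta$ on $\{2,\dots,t\}$. Every agent has utility $\delta$, and every exchange between different types moves some agent to a vertex of degree $\delta$. So the plan is stable, and $M/C=D/(t\delta)$.

(2) Let $F=\min\{\sqrt{D/(t\delta)},\Delta D/(t\delta)\}$. Since $z\le2D/(t\delta)$, part (1) gives
\[
\frac{\Delta}{2t\delta}\le\poa_\#-1\le\frac{3\Delta}{t\delta}+4F.
\]
It remains to show $\poa_\#-1=\Omega(F)$ when $F>16\Delta/(t\delta)$. In this case $D>16$ and $\Delta\sqrt{D/(t\delta)}<D/16$. Set
\[
a=\Big\lceil\Delta\sqrt{D/(t\delta)}\Big\rceil\le\frac D8,\qquad g=\Big\lfloor\frac D{2a}\Big\rfloor,\qquad q=\Big\lfloor\frac\Delta{4a}\Big\rfloor\ge2.
\]
Then
\[
\frac{D\Delta}{32a^2}\le gq\le\frac{D\Delta}{8a^2}\le\frac{t\delta}{8\Delta}\le\frac t8.
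\]
Form $g$ blocks of $q$ types each, and make the other types a filler of degree $\delta$. In block $\ell\in\{0,\dots,g-1\}$, every vertex has degree $\Delta-\ell a$ and $m=a$. Its utility is $\Delta-(\ell+1)a\ge\Delta-D/2\ge\max\{\delta,\Delta/2\}$. It has $a+1$ edges to each other type of its block, which is possible because $(q-1)(a+1)\le2aq\le\Delta/2$. Its remaining edges all go to one other type of the block, chosen uniformly. Condition (a) holds by symmetry.

Two agents of the same block cannot swap, by \eqref{eq:reg}. In every other pair, the utility of one agent is at least the degree of the other's vertex. So the plan is stable. We have $M=gqa\ge D\Delta/(32a)$ and $C\le gq\Delta+t\delta\le9t\delta/8$. Since $a\le2\max\{1,\Delta\sqrt{D/(t\delta)}\}$, it follows that $M/C\ge D\Delta/(36at\delta)\ge F/72$.

(3) Here $M+C=t\Delta$, so Lemma~\ref{lem:regular} gives $M/C\le3/(2t-2)$.

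(4) Index three types by $\Z_3$. Type $i$ uses
\[
2r\,e_i+(2r+1)e_{i+1}+(r+1)e_{i-1}\quad\text{with probability }p=\frac{4r+2}{5r+2},
\]
and $r\,e_i+(4r+2)e_{i-1}$ otherwise. The other types, if any, form a filler of degree $\Delta$; their agents have maximum utility. Condition (a) holds because $\E_i\,x_{i+1}=p(2r+1)=\E_{i+1}\,x_i$. Let $u$ have type $i$ and $v$ have type $i+1$. If $u$ has the first vector, then $x_{i+1}(u)\ge m(v)+1$. If it has the second, then $x_i(v)\ge m(u)+1$. So the plan is stable by \eqref{eq:reg}. Finally, $M=3r(1+p)=\mu_r\Delta$ and $M+C=t\Delta$.
\end{proof}

For $U_\tau$ we need another part for our plans. Let $1\le s\le\Delta-1$ and $s+1\le q\le2s+1$, and put $p=\Delta/(\Delta+q-1-s)\ge1/2$. A \emph{group of level $s$ and size $q$} consists of $q$ types indexed by $\Z_q$. Type $i$ uses
\[
(\Delta-s)e_i+e_{i+1}+\dots+e_{i+s}\quad\text{with probability }p,
\]
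and $\Delta e_{i+b}$ with probability $p/\Delta$ for each $b=s+1,\dots,q-1$. Then $\E_i\,x_j=p$ for all distinct $i,j$ in the group, so (a) holds. Each type contributes $p(\Delta-s)$ to $M$ and $p(q-1)\le q-1$ to $C$. The active vertices have level $s$. Of any two with different types, one sees the type of the other, because $q\le2s+1$. By Lemma~\ref{lem:swaptau}(1), groups of distinct levels, with or without a filler, form a stable plan.

\begin{theorem}\label{thm:tau}
Let $t\ge3$ types have equal size, and let $2\le\delta\le\Delta$ and $\Delta\ge3$. Then:

(1) $\displaystyle\poa_\tau=1+\Theta\bigg(\min\bigg\{\frac{\Delta^3}{t\delta},\ \frac\Delta{\sqrt t}+\frac\Delta{(t\delta)^{1/3}}\bigg\}\bigg)$;

(2) $\displaystyle\poa_\tau\le\Big(1+\frac{\lambda_t}\delta\Big)\frac{t\Delta}{\Gamma(t)}$, and if $\lambda_t<\lambda_{t+1}$ and $\Delta\ge t$, then $\displaystyle\poa_\tau\ge\frac{t\Delta}{\Gamma(t)}$;

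(3) if $t\to\infty$ and $\delta/\sqrt t\to\infty$, then $\poa_\tau=(\frac98+o(1))\Delta/\sqrt t$;

(4) if $\delta/\sqrt t\to0$ and $\Delta/(t\delta)^{1/3}\to\infty$, then $\poa_\tau=\big((3/16)^{1/3}+o(1)\big)\Delta/(t\delta)^{1/3}$.
\end{theorem}

\begin{proof}
(1) Let $F$ denote the minimum in the statement. For the upper bound, take a transversal of an equilibrium, and let $q$ be the number of its active vertices. By Lemma~\ref{lem:swaptau}(2), $q\le\Delta^2$, and the $j$-th smallest level $s_j$ among them satisfies $(s_j+1)^2\ge j$. For $j\ge2$ this gives $2s_j\ge s_j+1\ge\sqrt j$. Hence
\[
M'\le q\Delta,\qquad C'\ge\tfrac13(q^{3/2}-1)+(t-q)\delta.
\]
If $q\ge t/2$, then $q\ge2$ and $M'/C'=O(\Delta/\sqrt t)$. Moreover $t\le2\Delta^2$, so $\Delta/\sqrt t\le\sqrt2\,\Delta^3/(t\delta)$. If $q<t/2$, then $C'=\Omega(q^{3/2}+t\delta)$, and $q^{3/2}+t\delta\ge\max\{t\delta,\ q(t\delta)^{1/3}\}$. In both cases $M'/C'=O(F)$.

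For the lower bound, note that any $q\ge2$ types can be split into groups of distinct levels at most $r=\lfloor\sqrt q\rfloor$. Indeed, groups of levels $1,\dots,r$ can have any total size from $r(r+3)/2$ to $r^2+2r$. This range contains $q$ unless $q=4$, and for $q=4$ we use one group of level $2$. Suppose that $r\le\Delta/2$, $q\le t$ and $q\ne t-1$. Make the other types, if any, a filler of degree $\delta$. By Lemma~\ref{lem:plan},
\begin{equation}\label{eq:lower}
\poa_\tau-1\ge\frac{q\Delta/4}{2q^{3/2}+(t-q)\delta}.
\end{equation}
Let $R=\min\{\Delta^2/4,(t\delta)^{2/3}\}\ge2$.

\emph{Case 1: $R\ge t$.} Take $q=t$. The right side of \eqref{eq:lower} is $\Delta/(8\sqrt t)$. Since $(t\delta)^{1/3}\ge\sqrt t$, we have $F\le2\Delta/\sqrt t$.

\emph{Case 2: $R<t$.} Take $q=\min\{\lfloor R\rfloor,t-2\}$ if $t\ge4$, and $q=3$ if $t=3$. This choice is allowed, and it satisfies $q\ge R/2$ and $q^{3/2}\le t\delta$. So the right side of \eqref{eq:lower} is at least $R\Delta/(24t\delta)$. If $R=\Delta^2/4$, this is at least $F/96$. Otherwise it equals $\Delta/(24(t\delta)^{1/3})$, while $(t\delta)^{1/3}<\sqrt t$ gives $F\le2\Delta/(t\delta)^{1/3}$.

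(2) Apply Lemma~\ref{lem:levels} with $h=\Delta$, so that $kP$ is the number of active vertices. Inactive vertices have $c\ge\delta$, so $t-P\le C/\delta$. The slopes of $\Gamma$ on $[0,t]$ are at most $\lambda_t$. Hence $C\ge\Gamma(P)\ge\Gamma(t)-\lambda_tC/\delta$, and \eqref{eq:ratio} gives the upper bound.

Now let $\lambda_t<\lambda_{t+1}$ and $\Delta\ge t$. For $0\le s\le\lambda_t$, let $q_s$ be the number of costs of level $s$ that are at most $\lambda_t$. Then
\[
s+1\le q_s\le2s+1,\qquad\sum_sq_s=t,\qquad\sum_sq_s(q_s-1)=\Gamma(t).
\]
In particular $q_0=1$ and $\lambda_t\le t-1\le\Delta-1$. Give type $1$ the vector $\Delta e_1$, and split the other types into groups of level $s$ and size $q_s$ for $1\le s\le\lambda_t$. To meet (b), let every type $i$ use $(\Delta-t+1)e_i+\sum_{j\ne i}e_j$ instead, with a small rational probability $\eta$. This preserves (a). A vertex with the new vector sees all types, so its agent cannot swap, and only type $1$ has level $0$. The plan is therefore stable, with $M+C=t\Delta$ and $C\le\Gamma(t)+\eta t^2$. Let $\eta\to0$.

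(3) The upper bound follows from (2) and \eqref{eq:gamma}. For the lower bound we use the following.

\textbf{Claim.} For large $q$ with $\lambda_q\le\Delta$, any $q$ types can be split into groups of distinct levels that contribute at most $\Gamma(q)+O(q)$ to $C$.

Proof of Claim: Let $\Lambda=\lambda_q-1$. For $1\le s\le\Lambda$, form a group of level $s$ whose size is the number of costs of level $s$ that are at most $\Lambda$. These groups use fewer than $q$ types and contribute at most $\Gamma(q)$. The number of types left over is at most one more than the multiplicity of the cost $\lambda_q$, so at most $5\Lambda/4+O(1)$. The groups of levels $\Lambda$ and $\Lambda-1$ have sizes $\Lambda+1$ and $\Lambda$, so they have room for $2\Lambda-1$ more types. Put the leftover types there. These two groups then contribute $O(\Lambda^2)=O(q)$, which proves the Claim.

With $q=t$ we get $\poa_\tau\ge t\Delta/(\Gamma(t)+O(t))$, and \eqref{eq:gamma} finishes the proof.

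(4) Put $T=t\delta$. By differentiation,
\begin{equation}\label{eq:max}
\max_{P\ge0}\frac P{\frac89P^{3/2}+T}=\Big(\frac3{16T}\Big)^{1/3},\quad\text{attained at }P=(9T/4)^{2/3}.
\end{equation}
For the lower bound, take $q=\lfloor(9T/4)^{2/3}\rfloor$. Then $q\to\infty$, $q=o(t)$ and $\lambda_q=o(\Delta)$. Apply the Claim to $q$ types and make the rest a filler of degree $\delta$. This gives $\poa_\tau\ge q\Delta/(\Gamma(q)+O(q)+T)$, which is the stated value by \eqref{eq:gamma} and \eqref{eq:max}.

For the upper bound, note that $\delta=o(T^{1/3})$ and $T^{1/3}=o(\sqrt t)$. Choose an integer $h\ge\delta$ with $h=\omega(T^{1/3})$ and $h=o(\sqrt t)$. Given an equilibrium, define $P$ and $Q$ as in Lemma~\ref{lem:levels}. Then $|Q|\le(h+1)^2=o(t)$. A vertex whose type is not in $Q$ is inactive or has level above $h$, so it has $c\ge\delta$. Hence
\[
C\ge\Gamma(P)+(1-o(1))T\ge(1-o(1))\big(\tfrac89P^{3/2}+T\big).
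\]
The last step is uniform in $P$, by \eqref{eq:gamma} and the inequality $P\le(P^{3/2}+T)/T^{1/3}$. A vertex of level above $h$ has $m\le\Delta\le\Delta c/h$, so $M\le\Delta P+\Delta C/h$. Thus $1+M/C\le1+\Delta/h+\Delta P/C$. The first two terms are $o(\Delta/T^{1/3})$, and \eqref{eq:max} bounds the third.
\end{proof}

The condition $\lambda_t<\lambda_{t+1}$ holds for infinitely many $t$, starting with $3,6,10,16,22,30$. For these $t$, part (2) shows that $\poa_\tau/\Delta\to t/\Gamma(t)$ as $\delta\to\infty$. For example, the limit is $3/2$ for $t=3$, $3/4$ for $t=6$, and $1/2$ for $t=10$.

\section{Cylinders and tori}\label{sec:low}

Let $P_n$ be the $3$-regular cylinder with two rows, and let $T_n$ be the $4$-regular $\sqrt n\times\sqrt n$ torus. For $t\ge3$, Li et al.\ \cite[Theorems 5.8(b) and 5.9(b)]{LNOX} showed that the PoA for colorful edges under $U_\#$ is asymptotically at least $t/(t-1)$ on both. Their upper bounds were $t/(t-7/3)$ for $P_n$ and $\min\{t/(t-13/4),\,4t/(3(t-1))\}$ for $T_n$. We show that their lower bound is the right answer, using only the degree of the graph.

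\begin{theorem}\label{thm:low}
Let $G$ be $d$-regular with $d\in\{3,4\}$, and let $t\ge3$ types have equal size. Then $\poa(\ce,U_\#,G)\le t/(t-1)$.
\end{theorem}

\begin{proof}
Since $M+C=td$, it suffices to show that every equilibrium has $M\le d$. Let $p_i$ be the fraction of $V_i$ that is active. For every type $i$,
\begin{equation}\label{eq:budget}
d=\bar m_i+\sum_{j\ne i}w_{ij}.
\end{equation}
We repeatedly use the following consequence of \eqref{eq:reg}.
\begin{itemize}
\item[$(*)$] If $u\in V_i$ does not see $j\ne i$, then every active $v\in V_j$ has $x_i(v)\ge m(u)$.
\end{itemize}

\emph{Case 1: no vertex has $m\ge2$.} Then $\bar m_i=p_i$, and $(*)$ gives $w_{ij}\ge\min\{p_i,p_j\}$. Applying \eqref{eq:budget} to a type with the largest $p_i$ gives $M\le d$.

\emph{Case 2: exactly one type, say type $1$, has vertices with $m\ge2$.} Let $A$ be the maximum of $m$, and let $h$ be the fraction of $V_1$ with $m=A$. Let $J$ be the set of types $j\ne1$ seen by all these vertices, so that $|J|\le d-A\le2$. For $j\notin J\cup\{1\}$, $(*)$ gives $w_{1j}\ge Ap_j$. Let $Z$ be the sum of $p_j$ over these $j$.

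If $w_{1j}\ge p_j$ for all $j\in J$, then \eqref{eq:budget} for type $1$ gives $M\le d$. Otherwise some $j\in J$ has an active vertex that does not see $1$, and $(*)$ gives $w_{1j}\ge p_1$. Hence
\[
d\ge\bar m_1+p_1+(|J|-1)h+AZ,\qquad M\le\bar m_1+Z+|J|.
\]
If $|J|=1$, then $A\le d-1$. Using $p_1\ge\bar m_1/A$ and $A\ge1+1/A$, we get $\bar m_1+Z\le dA/(A+1)\le d-1$. If $|J|=2$, then $d=4$, $A=2$ and $\bar m_1=p_1+h$, so $\bar m_1+Z\le2$. Either way $M\le d$.

\emph{Case 3: at least two types have vertices with $m\ge2$.} Call these vertices, and their types, \emph{heavy}. For heavy vertices $u,v$ of different types, \eqref{eq:reg} implies $d\ge m(u)+m(v)+\epsilon$. So $d=4$, every heavy vertex has $m=2$, and heavy vertices of different types are not adjacent. If $h_i$ is the fraction of $V_i$ that is heavy, then $\bar m_i=p_i+h_i$.

For distinct heavy types, write $i\to j$ if every heavy vertex of $V_i$ has $x_j=2$. By \eqref{eq:reg}, $i\to j$ or $j\to i$ holds for each pair. Each type has at most one outgoing arrow. So there are either three heavy types forming a directed cycle, or two heavy types.

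(i) Suppose $1\to2\to3\to1$. By $(*)$, an active vertex of a type $j\ge4$ would have two neighbors of each heavy type, which is impossible. Also by $(*)$, $w_{i,i-1}\ge2p_{i-1}\ge\bar m_{i-1}$, with indices modulo $3$. Adding \eqref{eq:budget} for $i=1,2,3$ gives $12\ge M+2(w_{12}+w_{23}+w_{31})\ge3M$.

(ii) Suppose the heavy types are $1$ and $2$, with $1\to2$. Let $Z=\sum_{j\ge3}p_j$. By $(*)$ and \eqref{eq:budget}, $4\ge\bar m_1+w_{12}+2Z$. Since $M=\bar m_1+\bar m_2+Z$,
\[
2M\le4+(\bar m_1+2\bar m_2-w_{12}).
\]
It remains to bound the bracket by $4$. If every active vertex of $V_1$ sees $2$, then $w_{12}\ge p_1+h_1=\bar m_1$, and $\bar m_2\le2$ suffices. Otherwise, by $(*)$, every active vertex of $V_2$ sees $1$. As heavy vertices of different types are not adjacent, $w_{12}\ge2h_1+h_2$. The bracket is then at most $p_1-h_1+2p_2+h_2\le4$.
\end{proof}

Combining this with Theorem~\ref{thm:sharp}(1) and with the lower bounds of \cite{LNOX} stated above, we obtain the following.

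\begin{corollary}
Let $t\ge3$ types have equal size. If $\delta=\Delta\in\{3,4\}$, then $\poa_\#=t/(t-1)$. On $P_n$ and $T_n$, the PoA for colorful edges under $U_\#$ tends to $t/(t-1)$ as $n\to\infty$ through the admissible sizes of \cite{LNOX}. The same holds for the social welfare under $U_\#$, which equals $2\ce$.
\end{corollary}

\section{Conclusions and Discussion}\label{sec:concl}

For $t\ge3$ types of equal size, $\delta\ge2$ and $\Delta\ge3$, we determined $\poa_\#-1$ and $\poa_\tau-1$ up to absolute constant factors. The two games need very different numbers of types before all equilibria become nearly optimal. On regular graphs, any growing number suffices for difference-seeking agents, while variety-seeking agents need $\omega(\Delta^2)$ types.

Some leading constants remain open. Under $U_\#$, the supremum of $M/d$ over equilibria on regular graphs of all degrees $d$ lies between $27/25$ and $3t/(2t+1)$ for $t\ne4$. We do not know its value, nor the least degree at which the bound $t/(t-1)$ fails. For $\delta<\Delta$, the constants in our bounds for $U_\#$ do not match in general. Under $U_\tau$, we have not found the leading constant when $\delta=\Theta(\sqrt t)$, or that of $\poa_\tau-1$ when $\Delta=O((t\delta)^{1/3})$. It would also be interesting to know how the bounds change when the types have unequal sizes.

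\end{document}
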